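# A Multilayer Divide-and-Conquer Algorithm for Global Nonconvex Optimization on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the problem $\min_x\{F(x)=\sum_{i\in V}f_i(x)\}$ on a network of order $N$, with vector-valued variables and local objective functions $f_i$ that may all be nonconvex. Smoothness and growth are measured in a reference energy, such as the Dirichlet energy of the graph, so the usual condition number may be unbounded. For doubling networks with a Poincaré inequality, we introduce a multilayer divide-and-conquer algorithm. If $F$ is smooth and grows quadratically away from its global minimizers, the algorithm converges exponentially to a *global* minimizer from every initial point, at a rate independent of $N$. Each iteration costs $O(N\log^2N)$ operations, after a polynomial-time setup that does not involve $F$. The same algorithm solves stable nonlinear least squares problems with arbitrary data to within a factor $1+\varepsilon$. It also gives an almost linear time approximation scheme for nonconvex vectorial gradient energies. Unless P = NP, the underlying approximation theorem does not extend to all networks of polynomial growth.

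## 1. Introduction

Sensor arrays, power grids, images and elastic lattices are described by graphs in which each vertex interacts with a few neighbors. Estimation and design on such a graph $\mathcal G=(V,E)$ of order $N$ lead to the problem

$$\min_{x\in(\mathbb R^k)^V}\Big\{F(x)=\sum_{i\in V}f_i(x)\Big\},\tag{1.1}$$

where $f_i$ involves only the variables near $i$. Two difficulties often occur together. The functions $f_i$ are nonconvex, because measurements and material laws are nonlinear. They also depend mainly on differences $x(i)-x(j)$, so the condition number grows with the network and a local change is felt far away.

Emirov, Song and Sun [12] introduced a divide-and-conquer (DAC) algorithm for (1.1), in which fusion centers solve small overlapping subproblems. They proved exponential convergence when $\mathcal G$ has polynomial growth and $F$ is smooth and strongly convex, with an overlap that grows with the condition number. Constraints are treated in [13]. Their network has two layers, and they remark that more layers could be used. We show that a multilayer network overcomes both difficulties. It finds global minimizers of nonconvex, ill-conditioned problems at almost linear cost, and no fusion center performs more than $N^{o(1)}$ operations per iteration; see Theorems 4.1–4.3.

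Existing decomposition methods with size-independent guarantees rely on convexity or on a good initial point [12, 13, 18, 20, 22]. Multilevel trust-region methods allow nonconvexity but guarantee only stationarity [15]. Global methods are known for scalar variables with convex couplings [16] and for graphs of small treewidth [8]. The cost of the latter is exponential in $N^{1-1/d}$ on a $d$-dimensional grid. For nonconvex integral functionals, Fantuzzi and Fuentes [14] prove convergence of sparse semidefinite relaxations as the relaxation order tends to infinity, and a multiscale relaxation for positioning problems is proposed in [10]. Baker's shifting technique [3] gives approximation schemes when every interaction is bounded, as in Ising models [4]. It does not apply directly to gradient energies, where the cost of the mismatch between independently optimized blocks can exceed the energy of the blocks. To our knowledge, no polynomial-time algorithm with the guarantees of Section 4 was known, even for the Dirichlet energy on the square grid.

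The main difference from DAC and multigrid is that a fusion center sends its parent a small *table of optimal values* instead of a single solution. This suffices for a structural reason. Every signal of bounded energy is close to a sum of pieces supported inside the cells of a tree. Inside one cell, the combined effect of all coarser pieces is described by a few numbers. Problem (1.1) is thereby reduced to a labeling problem on the tree, with all nonconvexity at the leaves, and dynamic programming solves that problem exactly.

Several ingredients are borrowed. Dynamic programming over shifted hierarchies goes back to Arora [2], and to Talwar [23] for doubling metrics. Our decomposition of signals combines a multilevel norm equivalence of the type in [9] with finite-range polynomial filters as in [6]. Finite-dimensional approximation through a Poincaré inequality and its reverse is due to Colding and Minicozzi [11]; see also [7, 17]. Our local spaces resemble the polyharmonic splines of [19]. The contribution here is the reduction of global nonconvex minimization to a tree problem, together with its consequences. The constants are very large, so these are complexity results and we make no claim about practical speed.

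Section 2 states the assumptions and constructs the fusion centers. Section 3 presents the algorithm, and Section 4 states the main theorems. Section 5 gives examples and limitations. All theorems are proved in Section 6.

## 2. Preliminaries

Throughout, $\mathcal G$ is a connected undirected graph of order $N\ge2$, with geodesic distance $\rho$ and balls $B(i,r)=\{j:\rho(i,j)\le r\}$. A *signal* is an element of $\mathbb X=(\mathbb R^k)^V$, and $\|\cdot\|$ denotes the Euclidean norm. We count exact arithmetic operations, comparisons, square roots, and evaluations of a local function or its gradient.

### 2.1. Doubling graphs and reference energies

A vertex set is *$r$-separated* if its distinct points are at distance at least $r$.

**Assumption 2.1.** There are $D_0,d\ge1$ such that, for all real $0<r\le R$, every $r$-separated subset of a ball of radius $R$ has at most $D_0(R/r)^d$ points.

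This holds when the counting measure is doubling. Taking $r=1$ shows that it implies the polynomial growth assumed in [12].

Fix an integer $m\ge1$. A *reference energy* is a family of positive semidefinite matrices $A_i$, $i\in V$, on $\mathbb X$ such that $\langle A_iu,u\rangle$ depends only on the values of $u$ on $B(i,m)$. For $i\in V$ and $W\subset V$, put

$$|u|_i^2=\langle A_iu,u\rangle,\qquad |u|_W^2=\sum_{i\in W}|u|_i^2,\qquad A=\sum_{i\in V}A_i .$$

We require a Poincaré inequality up to finitely many modes.

**Assumption 2.2.** There is $P\ge k$ such that $\|A_i\|\le P$ for all $i$. For every $i\in V$ and $h\ge1$ there is a subspace $Z_{i,h}\subset\mathbb X$ of codimension at most $P$ with

$$\sum_{j\in B(i,h)}\|u(j)\|^2\le Ph^2|u|^2_{B(i,Ph)},\qquad u\in Z_{i,h}.\tag{2.1}$$

For $0<h<1$, inequality (2.1) holds with $Z_{i,h}=\{u:u(i)=0\}$. For $h\ge1$, a suitable subspace can be computed by diagonalizing the difference of the two quadratic forms in (2.1) by congruence, since this difference has at most $P$ negative squares.

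The letter $C$ denotes constants depending only on $D_0,d,m,P$. The assumptions give $\|A\|\le\alpha:=PD_0m^d$. The $k\times k$ blocks $A(j,j')$ of $A$ vanish when $\rho(j,j')>2m$.

**Example 2.3.** (i) The energy $|u|_i^2=\sum_{j\in B(i,m)}\|u(j)\|^2$ always satisfies Assumption 2.2. Then $|\cdot|_V$ is equivalent to the Euclidean norm, in which the objective functions of [12] are measured.

(ii) For arbitrary *anchor weights* $0\le a_i\le1$, consider the Dirichlet energy

$$|u|_i^2=\frac12\sum_{j\sim i}\|u(i)-u(j)\|^2+a_i\|u(i)\|^2.\tag{2.2}$$

It satisfies Assumption 2.2 on doubling graphs with the usual scale-invariant Poincaré inequality. On the grid $\{1,\dots,n\}^d$, for instance, take the signals with zero sum on the box $\{j:\|j-i\|_\infty\le h\}$. This box lies between $B(i,h)$ and $B(i,dh)$, and its Laplacian has spectral gap at least $4/(2h+1)^2$. Hence $P$ depends only on $d$ and $k$.

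### 2.2. Local and global objective functions

Each $f_i$ depends only on the variables in $B(i,m)$. Let $F^*=\inf F$, let $\mathcal M$ be the set of global minimizers, and put $\operatorname{dist}(x,\mathcal M)=\inf_{y\in\mathcal M}|x-y|_V$. The following assumption takes the place of strong convexity.

**Assumption 2.4.** The $f_i$ are differentiable, $\mathcal M\neq\emptyset$, and there are $0<c\le L$ such that, for all $i\in V$ and $x,y,w\in\mathbb X$,

$$|\langle\nabla f_i(x)-\nabla f_i(y),w\rangle|\le L|x-y|_i|w|_i,\tag{2.3}$$

$$F(x)-F^*\ge\frac c2\operatorname{dist}(x,\mathcal M)^2.\tag{2.4}$$

The assumption allows several global minimizers. It also allows local minimizers that are not global; see Section 5.1.

Each iteration will approximately minimize $u\mapsto F(x+u)$. For this step we use a wider class of functions, which need not be differentiable.

**Definition 2.5.** Let $L,\sigma>0$. A function $G(u)=\langle b,u\rangle+\sum_{i\in V}g_i(u)$ is *$(L,\sigma)$-admissible* if it has a global minimizer $\hat u$ with $|\hat u|_V\le\sigma$, and there are $\gamma_i\ge0$ with $\sum_i\gamma_i^2\le\sigma^2$ such that

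$$|g_i(u)-g_i(u')|\le L\big(\gamma_i+|u|_i+|u'|_i\big)|u-u'|_i,\qquad u,u'\in\mathbb X.\tag{2.5}$$

### 2.3. Layers of fusion centers

Fix an integer $K\ge3$ and put $r_\ell=K^\ell$ for $\ell\in\mathbb Z$. Let $H$ be the least integer with $r_H>\operatorname{diam}\mathcal G$. For $0\le\ell\le H$, choose a maximal $r_\ell$-separated set $\Lambda_\ell$ and order it arbitrarily. Its elements are the *fusion centers of layer $\ell$*. Thus $\Lambda_0=V$, and $\Lambda_H$ consists of a single center, the root. Centers in different layers are regarded as different.

The open balls of radius $r_\ell/2$ around the points of $\Lambda_\ell$ are disjoint. If $\#\Lambda_\ell\ge2$, each contains at least $r_\ell/2$ vertices. Since $r_H\le KN$, in all cases

$$\#\Lambda_\ell\le2K^{1-\ell}N.\tag{2.6}$$

Each *shift* $\tau\in\{0,\dots,K-1\}$ defines a tree $\mathcal T_\tau$. The parent $\lambda^+$ of $\lambda\in\Lambda_{\ell-1}$ is the first center of $\Lambda_\ell$ within distance $r_\ell+\tau r_{\ell-1}$ of $\lambda$. The *cell* $D_\lambda$ is the set of vertices of layer $0$ below $\lambda$, with $D_i=\{i\}$ for a leaf $i$. Centers with empty cells are removed from $\mathcal T_\tau$.

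The cells of each layer partition $V$. Summing the distances along a branch gives

$$D_\lambda\subset B(\lambda,3r_\ell),\qquad\lambda\in\Lambda_\ell.\tag{2.7}$$

The *interior* of a cell is $D_\lambda^\circ=\{j:B(j,m)\subset D_\lambda\}$. By the locality of the reference energy,

$$|u|_i=0\quad\text{if $u$ is supported in $D_\lambda^\circ$ and $i\notin D_\lambda$.}\tag{2.8}$$

## 3. Multilayer divide-and-conquer algorithm and its distributed implementation

We first give each fusion center a finite set of labels. We use the following fact twice. For a positive semidefinite form on $\mathbb X$ and a subspace $Z$, one has $Z+Z^\perp=\mathbb X$, because the form attains its minimum on every coset of $Z$.

Let $\nu$ be the least power of two with $\nu\ge4d$, and put

$$\delta_\ell=\frac1{K(\ell+1)^2},\qquad h_\ell=\delta_\ell^{1/\nu}r_{\ell-2},\qquad R_\ell=3mr_\ell .$$

Let $Y_\ell$ be a maximal $h_\ell$-separated subset of $V$. For $\lambda\in\Lambda_\ell$ and $0\le q\le\nu$, define

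$$B_{\lambda,q}=B\big(\lambda,(1+q(P+5))R_\ell\big),\qquad S_{\lambda,q}(w)=\sum_{t=0}^q r_{\ell-2}^{4t}\,|A^tw|^2_{B_{\lambda,q}},$$

$$Z_\lambda=\{w\in\mathbb X:\ A^tw\in Z_{y,h_\ell}\text{ for all }y\in Y_\ell\cap B_{\lambda,\nu}\text{ and }0\le t\le\nu\}.$$

Choose a complement $T_\lambda$ of $Z_\lambda$ that is orthogonal to $Z_\lambda$ for the form $S_{\lambda,\nu}$. Counting constraints gives

$$\dim T_\lambda\le C(R_\ell/h_\ell)^d\le n_\ell:=CK^{2d+1}(\ell+1)^{1/2}.\tag{3.1}$$

Now fix a tree $\mathcal T_\tau$. Choose $\phi_1,\dots,\phi_n\in T_\lambda$ that are orthonormal for $|\cdot|_{D_\lambda}$ and span $T_\lambda$ modulo the null vectors of this seminorm. The *label set* $\mathcal N_\lambda$ consists of the signals

$$\frac{2^p\delta_\ell}{\sqrt{nN}}\sum_{t=1}^nz_t\phi_t,\qquad p,z_t\in\mathbb Z,\quad 1\le2^p\le2K\sqrt N,\quad|z_t|\le\frac{\sqrt n}{\delta_\ell}.$$

If $n=0$, put $\mathcal N_\lambda=\{0\}$. By (3.1),

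$$\#\mathcal N_\lambda\le\exp\big(CK^{2d+2}(\ell+1)^{3/4}\big)\log N.\tag{3.2}$$

Every $w\in T_\lambda$ with $|w|_{D_\lambda}\le K$ has a label $s\in\mathcal N_\lambda$ with

$$|w-s|_{D_\lambda}\le\delta_\ell\big(2|w|_{D_\lambda}+N^{-1/2}\big).\tag{3.3}$$

To find it, take the least $p\ge0$ with $2^pN^{-1/2}\ge|w|_{D_\lambda}$ and round the coordinates of $w$ toward zero.

Finally, choose a linear map $\Pi_\lambda$ into the signals supported in $D_\lambda^\circ$ such that $w-\Pi_\lambda w$ is orthogonal to all those signals for $|\cdot|_{D_\lambda}$. At the root, take the identity.

The trees, bases and maps $\Pi_\lambda$ form the *setup*. They depend only on the graph, the reference energy and $K$. Linear algebra computes them in a number of operations polynomial in $N$ and $K$.

Let $G$ be $(L,\sigma)$-admissible. A *labeling* $\mathbf s$ of $\mathcal T_\tau$ assigns a signal $s_\lambda\in\sigma\mathcal N_\lambda$ to each center. At the root we set $s_{\lambda^+}=0$. Split the difference between a label and its parent's label as

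$$s_\lambda-s_{\lambda^+}=v_\lambda+e_\lambda,\qquad v_\lambda=\Pi_\lambda(s_\lambda-s_{\lambda^+}).\tag{3.4}$$

Here $v_\lambda$ is the correction that $\lambda$ can make inside its own cell, and $e_\lambda$ is a mismatch to be penalized. For $\lambda\in\Lambda_\ell$, put

$$Q_\lambda(w)=\langle b,\Pi_\lambda w\rangle+4LK(\ell+1)^2|w-\Pi_\lambda w|^2_{D_\lambda},$$

and define

$$J_\tau(\mathbf s)=\sum_{i\in V}\Big(g_i(s_i)+\frac LK|s_i|_i^2\Big)+\sum_{\lambda\in\mathcal T_\tau}Q_\lambda(s_\lambda-s_{\lambda^+}).\tag{3.5}$$

One *cycle* finds $(\tau,\mathbf s)$ minimizing (3.5) and returns

$$\operatorname{Cycle}(G,\sigma)=\sum_{\lambda\in\mathcal T_\tau}v_\lambda.\tag{3.6}$$

The *multilayer DAC algorithm* starts from any $x^0$ and iterates

$$x^{n+1}=x^n+\operatorname{Cycle}\big(F(x^n+\cdot),\sigma_n\big),\qquad n\ge0.\tag{3.7}$$

The radii $\sigma_n$ and the splitting of $F(x^n+\cdot)$ into $b$ and the $g_i$ are specified in Section 4.

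In (3.5), a label interacts only with the labels adjacent to it in the tree. Algorithm 1 therefore finds the exact minimum.

> **Algorithm 1.** One cycle at a fusion center $\lambda$.
>
> **Upward pass**, in every tree $\mathcal T_\tau$:
> 1. By summation over the subtree of $\lambda$, obtain $\langle b,\Pi_\lambda\phi\rangle$ for the basis signals $\phi$ of $\lambda$ and $\lambda^+$.
> 2. For $s\in\sigma\mathcal N_\lambda$, set $U_\lambda(s)=g_i(s)+\frac LK|s|_i^2$ if $\lambda$ is the leaf $i$. Otherwise let $U_\lambda(s)$ be the sum of the messages $M_{\lambda'}(s)$ from the children $\lambda'$.
> 3. Send the parent the table $M_\lambda(s')=\min_s\{U_\lambda(s)+Q_\lambda(s-s')\}$, $s'\in\sigma\mathcal N_{\lambda^+}$. The root evaluates it at $s'=0$ and selects the best shift.
>
> **Downward pass**, in the selected tree:
>
> 4. Receive $s_{\lambda^+}$ and choose $s_\lambda$ attaining the minimum in Step 3.
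> 5. Send the children the coordinates of $s_\lambda$ and of the labels of its ancestors.
>
> **Output:** each vertex $i$ forms $\sum_{\lambda:\,i\in D_\lambda}v_\lambda(i)$.

A center communicates only with its parent and its at most $D_0(2K)^d$ children. Since $H=O(\log N)$, estimates (3.1) and (3.2) show that, for fixed $K$, its storage, traffic and work in one cycle are all $N^{o(1)}$. This includes the root. Links in the upper layers do span long distances in $\mathcal G$.

## 4. Exponential convergence to global minimizers

Assumptions 2.1 and 2.2 are in force in this section. Our first theorem says that a single cycle nearly attains the global minimum.

**Theorem 4.1.** *There is a constant $C_0$, depending only on $D_0,d,m,P$, with the following property. Let $0<\varepsilon<1$ and $K=\lceil C_0\varepsilon^{-2}\rceil$. For every $(L,\sigma)$-admissible function $G$, the signal $v=\operatorname{Cycle}(G,\sigma)$ satisfies*

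$$G(v)\le\min_{u\in\mathbb X}G(u)+\varepsilon L\sigma^2.\tag{4.1}$$

*After the setup, the cycle takes at most $\exp(C\varepsilon^{-C})\,N\log^2N$ operations.*

The proof, in Section 6.1, has two halves. Every labeling yields a signal whose objective value is at most slightly larger than $J_\tau(\mathbf s)$. Conversely, a global minimizer can be encoded by a labeling for which $J_\tau(\mathbf s)$ is at most slightly larger than $\min G$.

The error in (4.1) scales with the squared distance to a minimizer. Under quadratic growth, restarting the cycle therefore gives exponential convergence. In the remaining statements, $\theta\in(0,1)$ is arbitrary and $K$ is chosen as in Theorem 4.1 for

$$\varepsilon=\frac{\theta c}{4L}.\tag{4.2}$$

**Theorem 4.2.** *Let Assumption 2.4 hold. Take any $x^0\in\mathbb X$ and any $\Delta>0$ with $\Delta\ge F(x^0)-F^*$. Run (3.7) with*

$$b=\nabla F(x^n),\qquad g_i(u)=f_i(x^n+u)-\langle\nabla f_i(x^n),u\rangle,\qquad\sigma_n^2=4\theta^n\Delta/c.$$

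*Then $x^n$ converges to a global minimizer of $F$, and*

$$F(x^n)-F^*\le\theta^n\Delta,\qquad\operatorname{dist}(x^n,\mathcal M)^2\le2\theta^n\Delta/c,\qquad n\ge0.\tag{4.3}$$

For fixed $L/c$, an error $\eta\Delta$ is thus reached in $O(N\log^2N\log(1/\eta))$ operations. If $F\ge0$, any positive $\Delta\ge F(x^0)$ may be used.

Next we consider nonlinear least squares,

$$F(x)=\|\Phi(x)-y\|^2=\sum_{i\in V}\|\Phi_i(x)-y_i\|^2.\tag{4.4}$$

Iterative reconstruction from localized nonlinear measurements is known for strictly monotone maps [21]. The next theorem needs only stability. It requires neither differentiability of $\Phi$ nor small noise in $y$.

**Theorem 4.3.** *Let $0<c\le L$, and suppose that $\|\Phi_i(x)-\Phi_i(x')\|^2\le L|x-x'|_i^2$ for all $i,x,x'$. Suppose also that for all $x,x'$ there is $x''$ with*

$$\Phi(x'')=\Phi(x')\qquad\text{and}\qquad c|x-x''|_V^2\le\|\Phi(x)-\Phi(x')\|^2.\tag{4.5}$$

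*For any data $y$ and any $x^0$, run (3.7) with $b=0$, $g_i(u)=\|\Phi_i(x^n+u)-y_i\|^2$ and $\sigma_n^2=4F(x^n)/c$, stopping if $F(x^n)=0$. Then*

$$F(x^n)\le\frac{F^*}{1-\theta}+\theta^nF(x^0).\tag{4.6}$$

The point $x''$ allows for ambiguities that the measurements cannot resolve, such as a global sign. For a bi-Lipschitz map one takes $x''=x'$.

Even without a growth or stability condition around the minimizers, the minimal energy per vertex can be approximated.

**Corollary 4.4.** *Let $0<c\le L$. Suppose that the $f_i$ satisfy (2.5) with $\gamma_i=1$, and that $F(x)\ge F(0)+c|x|_V^2-LN$ for all $x$. Then one cycle with $b=0$, $g_i=f_i$ and $\sigma^2=LN/c$ returns $x$ with $F(x)\le F^*+\theta LN$.*

## 5. Examples

### 5.1. A landscape that traps local methods

On $V=\{1,\dots,n\}^d$, take $k=1$ and the energy (2.2) with $a_i=n^{-2}$. Let $f_i(x)=\frac12|x|_i^2+n^{-2}(1-\cos2\pi x(i))$. Then

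$$F(x)=\frac12\sum_{\{i,j\}\in E}(x(i)-x(j))^2+n^{-2}\sum_{i\in V}\psi(x(i)),\qquad\psi(t)=\frac{t^2}2+1-\cos2\pi t.$$

Assumption 2.4 holds with $\mathcal M=\{0\}$, $c=1$ and $L=1+4\pi^2$. So Theorem 4.2 applies uniformly in $n$.

Since $\psi(1)<\min\{\psi(1/2),\psi(3/2)\}$, the function $\psi$ has a local minimizer $t_*\in(1/2,3/2)$. The constant signal $t_*$ is a local minimizer of $F$ that is not global. Gradient and Newton steps vanish there.

The two-layer DAC algorithm of [12] also stalls, even if its subproblems are solved globally. Suppose that $u$ is supported in a cube with at most $n/7$ vertices per side. Summation along coordinate lines gives

$$\sum_{\{i,j\}\in E}(u(i)-u(j))^2\ge49n^{-2}\|u\|^2.$$

As $\psi''>-49$, every subproblem inside such a cube is strictly convex, and it returns the constant $t_*$.

### 5.2. Nonconvex variational problems

On the same grid, let $\nabla_ix\in\mathbb R^{k\times d}$ be the matrix of forward differences at $i$, with a zero column for each missing neighbor. For $0\le a_i\le1$, consider

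$$f_i(x)=W_i(\nabla_ix)+a_i\|x(i)\|^2$$

under the standard conditions

$$W_i(\xi)\ge c'\|\xi\|^2-L',\quad W_i(0)\le L',\quad|W_i(\xi)-W_i(\xi')|\le L'(1+\|\xi\|+\|\xi'\|)\|\xi-\xi'\|.$$

Corollary 4.4 applies with the energy (2.2) and constants independent of $n$. The densities $W_i$ need not be quasiconvex, and they may be unrelated from one vertex to the next. Examples are the multiwell densities $W_i=\operatorname{dist}^2(\cdot,\mathcal K_i)$ of polycrystals, where the sets $\mathcal K_i$ are uniformly bounded.

### 5.3. Two limitations

The large constant in Theorem 4.1 cannot be made polynomial in $1/\varepsilon$. Nor can its geometric hypotheses be replaced by polynomial growth. In the next statement, algorithms are Turing machines and the $g_i$ are explicit piecewise polynomials.

**Proposition 5.1.** *Assume P ≠ NP.*

*(i) No algorithm with running time polynomial in $N$ and $1/\varepsilon$ achieves (4.1) on three-dimensional grids with the energy of Example 2.3(i).*

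*(ii) There is $\varepsilon_0>0$ such that no polynomial-time algorithm achieves (4.1) with $\varepsilon=\varepsilon_0$, $k=2$ and the energies (2.2) on all graphs satisfying $\#B(i,r)\le3(r+1)^2$.*

## 6. Proofs

### 6.1. Proof of Theorem 4.1

The proof uses four lemmas. The first shows that a small ball is rarely cut.

**Lemma 6.1.** *Let $i\in V$ and $1\le\ell\le H$. The ball $B(i,r_{\ell-1})$ lies in a single cell of layer $\ell$ for all but at most $9\cdot4^dD_0$ shifts.*

*Proof.* Suppose that the ball meets two cells of layer $\ell$ in $\mathcal T_\tau$. By (2.7), two centers of layer $\ell-1$ in $B(i,4r_{\ell-1})$ have different parents. The earlier parent $\lambda$ is within distance $r_\ell+\tau r_{\ell-1}$ of exactly one of them. Hence

$$|\rho(i,\lambda)-r_\ell-\tau r_{\ell-1}|\le4r_{\ell-1}.$$

This forces $\lambda\in B(i,4r_\ell)$, which leaves at most $4^dD_0$ centers. For each of them, the inequality holds for at most nine integers $\tau$. ∎

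The second lemma splits a signal along one of the trees so that every partial sum is smooth at its own scale. Its bounds do not depend on the number of layers.

**Lemma 6.2.** *Let $|u|_V\le1$. There are a shift $\tau$ and signals $u_\lambda$ supported in $D_\lambda^\circ$, $\lambda\in\mathcal T_\tau$, with the following property. If $w_\ell$ is the sum of the $u_\lambda$ over layers $\ell,\dots,H$, then*

$$|u-w_0|_V^2\le\frac CK\qquad\text{and}\qquad\sum_{t=0}^\nu r_{\ell-2}^{4t}|A^tw_\ell|_V^2\le C,\quad0\le\ell\le H.\tag{6.1}$$

*Proof.* **Filters.** For an integer $n\ge1$, the formula

$$\Psi_n(\alpha\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2,\qquad0<\vartheta\le\frac\pi2,$$

defines a polynomial $\Psi_n$ of degree $n-1$. For $0<\omega\le\alpha$ and $y=n^2\omega/\alpha$, we have $0\le\Psi_n(\omega)\le\min(1,1/y)$. If $y\le1$, then $n\vartheta\le\pi/2$, and so $\Psi_n(\omega)\ge4/\pi^2$.

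Put $p_j=\Psi_{2^j}^{\nu+1}$ and $y_j=4^j\omega/\alpha$ for $j\ge0$. For $0\le t\le\nu$,

$$\sum_{j\ge0}(4^j\omega)^{2t+1}p_j(\omega)^2\le\alpha^{2t+1}\sum_{j\ge0}\min(y_j,1/y_j)\le3\alpha^{2t+1}.\tag{6.2}$$

Some $y_j$ lies in $(1/4,1]$, so also

$$\mu(\omega):=\sum_{j\ge0}4^j\omega\,p_j(\omega)^2\ge\frac\alpha4\Big(\frac4{\pi^2}\Big)^{2\nu+2}.\tag{6.3}$$

Let $\beta=2m(\nu+1)$. Suppose that $r>0$ and that $I$ is a set of indices with $r\le\beta2^j$ for all $j\in I$. Apply the Cauchy–Schwarz inequality and (6.2) in each coordinate of an eigenbasis of $A$. For any signals $\zeta_j$ for which the series on the left converges, this gives

$$r^{4t}\Big|A^t\sum_{j\in I}2^jp_j(A)\zeta_j\Big|_V^2\le C\sum_{j\in I}\|\zeta_j\|^2,\qquad0\le t\le\nu.\tag{6.4}$$

**Expansion.** Adding an element of $\ker A$ to $u$ does not affect (6.1), so assume that $u$ is in the range of $A$. On that range define $\xi_j=2^jp_j(A)A\mu(A)^{-1}u$. By (6.3),

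$$u=\sum_{j\ge0}2^jp_j(A)\xi_j,\qquad\sum_{j\ge0}\|\xi_j\|^2=\langle A\mu(A)^{-1}u,u\rangle\le C.\tag{6.5}$$

**Localization.** Let $\ell(j)$ be the smaller of $H$ and the least $\ell\ge1$ with $\beta2^j\le r_{\ell-1}$. Put $\xi_j^\tau(i)=\xi_j(i)$ if $B(i,r_{\ell(j)-1})$ lies in one cell of layer $\ell(j)$ of $\mathcal T_\tau$, and $\xi_j^\tau(i)=0$ otherwise. In particular, $\xi_j^\tau=\xi_j$ when $\ell(j)=H$.

Lemma 6.1 and (6.5) give $\sum_\tau\sum_j\|\xi_j-\xi_j^\tau\|^2\le C$. Fix a shift with

$$\sum_j\|\xi_j-\xi_j^\tau\|^2\le C/K.\tag{6.6}$$

For $\lambda$ in layer $\ell$, set

$$u_\lambda=\sum_{j:\,\ell(j)=\ell}2^jp_j(A)\big(\mathbf 1_{D_\lambda}\xi_j^\tau\big).$$

The matrix $p_j(A)$ enlarges supports by a distance of at most $\beta(2^j-1)$. If $\ell(j)=\ell<H$, this distance is at most $r_{\ell-1}-m$, so $u_\lambda$ is supported in $D_\lambda^\circ$. At the root, $D_\lambda^\circ=V$.

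We have $w_\ell=\sum_{\ell(j)\ge\ell}2^jp_j(A)\xi_j^\tau$. The first bound in (6.1) follows from (6.6) and (6.4) with $t=0$ and $r=1$. Moreover, $\ell(j)\ge\ell$ implies $\beta2^j>r_{\ell-2}$. The second bound therefore follows from (6.5) and (6.4) with $r=r_{\ell-2}$. ∎

The third lemma shows that the spaces $T_\lambda$ approximate smooth signals.

**Lemma 6.3.** *For every $\lambda\in\Lambda_\ell$ and $w\in\mathbb X$, there is $w'\in T_\lambda$ with*

$$|w-w'|^2_{B_{\lambda,0}}\le C\delta_\ell^2S_{\lambda,\nu}(w).$$

*Proof.* Write $h=h_\ell$, $r=r_{\ell-2}$ and $R=R_\ell$, so that $h\le r\le R$ and $m\le R$. We omit the subscript $\lambda$ from $B_{\lambda,q}$ and $S_{\lambda,q}$. Call a signal *balanced* if it lies in $Z_{y,h}$ for every $y\in Y_\ell\cap B_\nu$.

Fix $q<\nu$, let $\varrho=(1+q(P+5))R$ be the radius of $B_q$, and put $W=B(\lambda,\varrho+4R)$. The balls $B(y,h)$ with $y\in Y_\ell\cap B(\lambda,\varrho+5R)$ cover $W$. Their enlargements $B(y,Ph)$ lie in $B_{q+1}$ and overlap at most $D_0P^d$ times. Summing (2.1) gives

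$$\|\mathbf 1_Wz\|^2\le Ch^2|z|^2_{B_{q+1}}\qquad\text{for balanced }z.\tag{6.7}$$

Let $\eta(j)=\min\{1,(\varrho+2R-\rho(\lambda,j))_+/R\}$. This function is $R^{-1}$-Lipschitz and equals $1$ on the $m$-neighborhood of $B_q$. The $2m$-neighborhood of its support lies in $W$. By the symmetry of $A$, every signal $z$ satisfies

$$\begin{aligned}|z|_{B_q}^2\le|\eta z|_V^2&=\langle\eta^2z,Az\rangle-\frac12\sum_{j,j'}(\eta(j)-\eta(j'))^2\langle z(j),A(j,j')z(j')\rangle\\&\le\|\mathbf 1_Wz\|\,\|\mathbf 1_WAz\|+CR^{-2}\|\mathbf 1_Wz\|^2.\end{aligned}$$

If both $z$ and $Az$ are balanced, (6.7) yields

$$|z|_{B_q}^2\le C(h/r)^2\big(|z|^2_{B_{q+1}}+r^4|Az|^2_{B_{q+1}}\big).\tag{6.8}$$

Now let $z\in Z_\lambda$. Apply (6.8) to $A^tz$, multiply by $r^{4t}$, and sum over $0\le t\le q$. This gives $S_q(z)\le C(h/r)^2S_{q+1}(z)$. After $\nu$ steps,

$$|z|^2_{B_0}=S_0(z)\le C(h/r)^{2\nu}S_\nu(z)=C\delta_\ell^2S_\nu(z).$$

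Finally, write $w=z+w'$ with $z\in Z_\lambda$ and $w'\in T_\lambda$. Orthogonality gives $S_\nu(z)\le S_\nu(w)$, and the lemma follows. ∎

The fourth lemma shows that no labeling substantially underestimates the objective.

**Lemma 6.4.** *Let $G$ be $(L,\sigma)$-admissible. For every shift $\tau$ and labeling $\mathbf s$, the signal $v=\sum_\lambda v_\lambda$ satisfies $G(v)\le J_\tau(\mathbf s)+L\sigma^2/K$.*

*Proof.* Let $\lambda_\ell(i)$ be the ancestor of the leaf $i$ in layer $\ell$, with $\lambda_0(i)=i$. Telescoping (3.4) gives

$$s_i=\sum_{\ell=0}^H\big(v_{\lambda_\ell(i)}+e_{\lambda_\ell(i)}\big).$$

By (2.8), $|v_\lambda|_i=0$ for every other center $\lambda$. Hence $d_i:=|v-s_i|_i\le\sum_\ell|e_{\lambda_\ell(i)}|_i$. Since $\sum_\ell(\ell+1)^{-2}\le2$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in V}d_i^2\le2\sum_{\ell=0}^H(\ell+1)^2\sum_{\lambda\in\Lambda_\ell}|e_\lambda|^2_{D_\lambda}.\tag{6.9}$$

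Here and below, sums over $\Lambda_\ell$ include only centers of $\mathcal T_\tau$. By (2.5),

$$g_i(v)\le g_i(s_i)+L(\gamma_i+2|s_i|_i+d_i)d_i\le g_i(s_i)+\frac LK\big(\gamma_i^2+|s_i|_i^2\big)+2LKd_i^2.$$

Sum over $i$, insert (6.9), and add $\langle b,v\rangle=\sum_\lambda\langle b,v_\lambda\rangle$. ∎

*Proof of Theorem 4.1.* **Accuracy.** Replacing $G$ by $G(\sigma\,\cdot)/(L\sigma^2)$, we may assume that $L=\sigma=1$. Let $\hat u$ be a global minimizer with $|\hat u|_V\le1$. By (2.5), for $w\in\mathbb X$ and $t\in\mathbb R$,

$$0\le G(\hat u+tw)-G(\hat u)\le t\langle b,w\rangle+3|t|\,|w|_V+t^2|w|_V^2.$$

Divide by $|t|$ and let $t\to0$ from either side. We obtain

$$|\langle b,w\rangle|\le3|w|_V.\tag{6.10}$$

Apply Lemma 6.2 to $\hat u$ to get $\tau$, $u_\lambda$ and $w_\ell$, and put $w_{H+1}=0$. For $\lambda\in\Lambda_\ell$, let $w'_\lambda\in T_\lambda$ be the approximation of $w_\ell$ given by Lemma 6.3. We have $D_\lambda\subset B_{\lambda,0}$ by (2.7). By Assumption 2.1, the balls $B_{\lambda,\nu}$ of one layer overlap at most $C$ times. Hence (6.1) gives

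$$\sum_{\lambda\in\Lambda_\ell}|w_\ell-w'_\lambda|^2_{D_\lambda}\le C\delta_\ell^2,\qquad\sum_{\lambda\in\Lambda_\ell}|w'_\lambda|^2_{D_\lambda}\le C.$$

If $C_0$ is large, then $|w'_\lambda|_{D_\lambda}\le K$, and we may round $w'_\lambda$ to a label $s_\lambda$ by (3.3). A layer has at most $N$ cells, so

$$\sum_{\lambda\in\Lambda_\ell}|s_\lambda-w_\ell|^2_{D_\lambda}\le C\delta_\ell^2.\tag{6.11}$$

Let $v_\lambda$ and $e_\lambda$ be given by (3.4) for this labeling. The signal $v_\lambda-u_\lambda$ is supported in $D_\lambda^\circ$, so it is orthogonal to $e_\lambda$ for $|\cdot|_{D_\lambda}$. Also $|w_\ell-w_{\ell+1}-u_\lambda|_{D_\lambda}=0$ by (2.8). Therefore

$$\begin{aligned}|e_\lambda|^2_{D_\lambda}+|v_\lambda-u_\lambda|^2_{D_\lambda}&=|s_\lambda-s_{\lambda^+}-u_\lambda|^2_{D_\lambda}\\&\le2|s_\lambda-w_\ell|^2_{D_\lambda}+2|s_{\lambda^+}-w_{\ell+1}|^2_{D_\lambda}.\end{aligned}$$

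The cells of the children of a center partition its cell. Summing over a layer and using (6.11), we get

$$\sum_{\lambda\in\Lambda_\ell}\big(|e_\lambda|^2_{D_\lambda}+|v_\lambda-u_\lambda|^2_{D_\lambda}\big)\le C\delta_\ell^2.\tag{6.12}$$

We now bound the terms of $J_\tau(\mathbf s)$. By (2.8) and (6.12),

$$\Big|\sum_{\lambda\in\Lambda_\ell}(v_\lambda-u_\lambda)\Big|_V\le C\delta_\ell.$$

Since $\sum_\ell\delta_\ell\le2/K$, estimates (6.1) and (6.10) give

$$\sum_\lambda\langle b,v_\lambda\rangle\le\langle b,\hat u\rangle+CK^{-1/2}.$$

By (6.1) and (6.11) with $\ell=0$, we have $\sum_i|s_i-\hat u|_i^2\le C/K$. In particular, $\sum_i|s_i|_i^2\le C$. From (2.5) and the Cauchy–Schwarz inequality,

$$\sum_i\Big(g_i(s_i)+\frac1K|s_i|_i^2\Big)\le\sum_ig_i(\hat u)+CK^{-1/2}.$$

By (6.12), the mismatch penalties total at most $CK\sum_\ell(\ell+1)^2\delta_\ell^2\le C/K$.

Adding these bounds gives $J_\tau(\mathbf s)\le G(\hat u)+CK^{-1/2}$. The cycle selects a labeling whose value is no larger. By Lemma 6.4, its output satisfies $G(v)\le G(\hat u)+CK^{-1/2}$. This proves (4.1) when $C_0$ is large enough.

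**Cost.** Fix a tree. For a center $\lambda$ of layer $\ell$, the setup stores the signals $\Pi_\lambda\phi$ and the Gram matrix of the signals $\phi-\Pi_\lambda\phi$. Here $\phi$ ranges over the at most $2n_{\ell+1}$ basis signals of $\lambda$ and $\lambda^+$.

The signals $\Pi_\lambda\phi$ are supported in $D_\lambda$. By (2.6) and (3.1), Steps 1 and 5 and the output of Algorithm 1 therefore cost at most

$$CKN\sum_{\ell=0}^Hn_{\ell+1}\le CK^{2d+2}N\log^{3/2}N.$$

After Step 1, each value of $Q_\lambda$ costs $Cn_{\ell+1}^2$ operations. At a leaf, each label requires one evaluation of $g_i$ on the values in $B(i,m)$. By (3.2), Steps 2–4 cost at most $\exp(M(\ell+1)^{3/4})\log^2N$ at a center of layer $\ell$, where $M=CK^{2d+2}$. By (2.6), their total cost is at most

$$2KN\log^2N\sum_{\ell\ge0}3^{-\ell}\exp\big(M(\ell+1)^{3/4}\big)\le\exp(CM^4)\,N\log^2N.$$

The last step uses $M(\ell+1)^{3/4}\le M^4+\ell+1$. There are $K=\lceil C_0\varepsilon^{-2}\rceil$ trees, and the stated bound follows. ∎

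### 6.2. Proof of Theorem 4.2

With the stated $b$ and $g_i$, we have $G(u)=F(x^n+u)$. By (2.3),

$$|g_i(u)-g_i(u')|\le L\int_0^1|tu+(1-t)u'|_i\,|u-u'|_i\,dt,$$

so (2.5) holds with $\gamma_i=0$.

Suppose that $F(x^n)-F^*\le\theta^n\Delta$, which is true for $n=0$. By (2.4),

$$\operatorname{dist}(x^n,\mathcal M)^2\le2\theta^n\Delta/c<\sigma_n^2.$$

Thus $G$ is $(L,\sigma_n)$-admissible. Theorem 4.1 and (4.2) give

$$F(x^{n+1})-F^*\le\varepsilon L\sigma_n^2=\theta^{n+1}\Delta.$$

This proves (4.3) by induction.

By (3.4) and (3.6), the signals $(x^{n+1}-x^n)/\sigma_n$ belong to a finite set determined by the setup. Since $\sum_n\sigma_n<\infty$, the sequence $x^n$ converges. Its limit lies in $\mathcal M$ by the continuity of $F$. ∎

### 6.3. Proofs of Theorem 4.3 and Corollary 4.4

In both statements, $F$ is a continuous function on the finite-dimensional space $\mathbb X/\ker A$, on which $|\cdot|_V$ is a norm.

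For Theorem 4.3, apply (4.5) with $x=0$ and with $x'$ running through a minimizing sequence. This yields a minimizing sequence bounded in $|\cdot|_V$, so $\mathcal M\ne\emptyset$. Next apply (4.5) with $x=x^n$ and $x'\in\mathcal M$. We obtain $x''\in\mathcal M$ with

$$c|x^n-x''|_V^2\le\big(\sqrt{F(x^n)}+\sqrt{F^*}\big)^2\le4F(x^n)=c\sigma_n^2.$$

Factoring the difference of squares shows that (2.5) holds with $\gamma_i=2L^{-1/2}\|\Phi_i(x^n)-y_i\|$. These numbers satisfy $\sum_i\gamma_i^2=4F(x^n)/L\le\sigma_n^2$. Theorem 4.1 and (4.2) now give

$$F(x^{n+1})\le F^*+\theta F(x^n),$$

and iterating proves (4.6).

For Corollary 4.4, the lower bound on $F$ shows that a minimizer $\hat x$ exists and satisfies $|\hat x|_V^2\le LN/c=\sigma^2$. Also $\sum_i\gamma_i^2=N\le\sigma^2$. By Theorem 4.1, the error is at most $\varepsilon L^2N/c\le\theta LN$. ∎

### 6.4. Proof of Proposition 5.1

Let $\chi(t)=\max(-1,\min(1,t))$. We use the fact that a multilinear function on a cube attains its minimum at a corner.

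(i) Barahona [5] proved that minimizing $\sum_{\{i,j\}\in E}\kappa_{ij}s_is_j$ over $s\in\{\pm1\}^V$, with couplings $\kappa_{ij}\in\{-1,0,1\}$, is NP-hard on three-dimensional grids. Take $k=m=1$, $b=0$ and

$$g_i(u)=\frac12\sum_{j\sim i}\kappa_{ij}\chi(u(i))\chi(u(j)).$$

Then $\min G$ equals that integer minimum. The function $G$ is admissible with $L=6$, $\gamma_i=1$ and $\sigma^2=7N$. For $\varepsilon=1/(100N)$, the error in (4.1) is less than one, so $G(v)$ determines $\min G$.

(ii) Maximum cut is APX-hard on graphs of maximum degree three [1]. Components can be treated separately, and a connected graph on $n\ge2$ vertices has a cut with at least $n/2$ edges. Hence there is $\varepsilon_1>0$ such that no polynomial-time algorithm approximates the maximum cut within $\varepsilon_1n$ on all connected graphs $\Gamma$ of order $n$ and maximum degree at most three.

Given such a graph $\Gamma$, orient its edges. Replace each edge $pq$ by a path of length $2n$ with midpoint $o=o_{pq}$. The new graph has at most $3n^2$ vertices. A ball of radius $r<n$ contains at most one original vertex, and hence at most $3r+1$ vertices. So $\#B(i,r)\le3(r+1)^2$ for all $r$.

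Put $a_i=1/n$ at original vertices and midpoints, and $a_i=0$ elsewhere. For $u=(u_1,u_2)$, define

$$nG(u)=3\sum_p|u_1(p)-u_2(p)|+\sum_{pq}\Big(\chi(u_1(o))\chi(u_2(o))+\operatorname{Var}_{[p,o]}u_1+\operatorname{Var}_{[q,o]}u_2\Big),$$

where $\operatorname{Var}$ is the sum of the absolute increments along a path.

Since $\chi$ is $1$-Lipschitz and bounded by $1$, the term of the edge $pq$ is at least $\chi(u_1(p))\chi(u_1(q))-|u_1(q)-u_2(q)|$. Consequently

$$nG(u)\ge\min_{s\in\{\pm1\}^n}\sum_{pq}s_ps_q=\#E(\Gamma)-2\operatorname{maxcut}(\Gamma).$$

For an optimal $s$, equality is attained by setting $u(p)=(s_p,s_p)$ and $u(o_{pq})=(s_p,s_q)$ and interpolating linearly. There are at most $3n$ half-paths, each of energy at most $4/n$. There are at most $5n/2$ anchors, each contributing $2/n$. So this minimizer has $|u|_V^2\le17$.

Assign each increment in $G$ to one of its endpoints. Then (2.5) holds with $L=8$, with $\gamma_i=n^{-1/2}$ at the anchors and $\gamma_i=1/n$ elsewhere. As $\sum_i\gamma_i^2\le6$, the function $G$ is $(8,5)$-admissible. A signal satisfying (4.1) therefore determines $\operatorname{maxcut}(\Gamma)$ within $100\varepsilon n$. Taking $\varepsilon_0=\varepsilon_1/100$ completes the proof. ∎
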